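# EXACT DIMENSION THRESHOLDS FOR OPENNESS AND OPTIMALITY CONDITIONS WITHOUT ALLIEDNESS IN VECTOR OPTIMIZATION WITH VARIABLE ORDERING STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be an objective map and $K$ a cone-valued ordering map between nonzero Asplund spaces $X$ and $Y$, both with locally closed graphs. Florea proved, without a qualification condition, that a Fréchet coderivative inequality makes $F+K$ weakly open, and that robust efficient points satisfy an approximate Fermat rule if the cones share a nonzero vector. We find all the pairs $(X,Y)$ for which these results admit their natural stronger forms. "Weakly open" can be replaced by "open" if and only if $\dim Y\le 2$ or both spaces are finite dimensional. "Robust efficient" can be replaced by "nondominated" if and only if $\dim Y\le 3$ or both spaces are finite dimensional. For infinite dimensional $X$ and $4\le\dim Y<\infty$, the rule can fail even at a sharp nondominated point, with cones containing a fixed solid cone. If $X$ is also nonreflexive, the objective can be a continuous function on the whole space. In particular, alliedness cannot be deleted from Florea's two Fréchet conditions for sharp efficiency.

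**Keywords:** variable ordering structure · openness of sums · alliedness · sharp and robust efficiency · real trees

**Mathematics Subject Classification (2020):** 90C29 · 49J52 · 49J53

## 1 Introduction

In the model of Durea, Strugariu and Tammer [5], the objective $F$ and the ordering map $K$ act between the same spaces $X$ and $Y$. If the cones $K(x)$ share a nonzero vector, then $F+K$ cannot be open at a nondominated point, so every openness criterion yields an optimality condition. The criteria in [5, Theorem 4.6] and [11, Theorem 4.2] use the coderivatives of the two summands separately, and they assume Penot's alliedness condition [12]. Alliedness is also an ingredient of the recent work [3] on approximate solutions.

Florea [7] showed what can be obtained when this assumption is left out. The coderivative inequality alone implies that $F(U)+K(U)$ is a neighborhood of $\overline y$ for every neighborhood $U$ of $\overline x$. In this *weak openness*, $F$ and $K$ are evaluated at different points. Accordingly, the resulting Fermat rule concerns *robust* efficient points, which resist all nearby cones at once. For *sharp* nondominated points, [7] keeps alliedness. We ask whether these restrictions are necessary.

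The closest earlier results known to us are the examples of Vanderwerff and Zhu [13] and of Deville and Ivanov [2], in which the strong fuzzy sum rule fails for lower semicontinuous scalar functions in infinite dimensions. They do not answer our question, because an ordering map is a very special summand: it is defined everywhere and its values are convex cones. We show that this structure replaces alliedness when the number of objectives is small, and we find the exact bounds.

| | weakly open $\to$ open | robust $\to$ nondominated |
|---|---|---|
| $\dim X<\infty$, $\dim Y<\infty$ | true | true |
| $\dim X=\infty$, $\dim Y\le2$ | true | true |
| $\dim X=\infty$, $\dim Y=3$ | false | true |
| $\dim X=\infty$, $4\le\dim Y<\infty$ | false | false |
| $\dim Y=\infty$ | false | false |

Each entry holds for every pair of nonzero Asplund spaces of the indicated dimensions. As in [7], the graphs are locally closed, and in the last column the cones share a nonzero vector. The first row follows from a standard penalty argument. The other rows are our contribution.

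Section 2 fixes the concepts, and Section 3 collects tools from variational analysis and from the geometry of trees. The positive results are proved in Section 4. Section 5 contains the counterexamples and the two classification theorems. The last section describes the scope of the results.

## 2 Efficiency, openness and stationarity

Throughout, $X$ and $Y$ are nonzero real Asplund spaces, and $X\times Y$ carries the sum norm. Open and closed balls are written $B(x,r)$ and $D(x,r)$. The open unit ball and the unit sphere are $B_X$ and $S_X$. Euclidean norms are also denoted by $|\cdot|$. The positive dual of a cone $Q$ is $Q^*$.

The Fréchet normal cone $\widehat N(\Omega,z)$ consists of the functionals $z^*$ such that $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Omega$. The Fréchet coderivative of $F:X\rightrightarrows Y$ is
$$\widehat D^*F(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in\widehat N(\operatorname{Gr}F,(x,y))\}.$$
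For $f:\Omega\to Y$, we put $f_\Omega(x):=\{f(x)\}$ if $x\in\Omega$ and $f_\Omega(x):=\emptyset$ otherwise.

**Definition 2.1** *A pair $F,K:X\rightrightarrows Y$ is admissible at $(\overline x,\overline y)\in\operatorname{Gr}F$ if every $K(x)$ is a closed convex pointed cone different from $\{0\}$, and the graphs of $F$ and $K$ are closed around $(\overline x,\overline y)$ and $(\overline x,0)$, respectively. A common direction is a vector $e\ne0$ which belongs to $K(x)$ for all $x$ near $\overline x$.*

**Definition 2.2** ([5, 7]) *The point $(\overline x,\overline y)$ is*

*(i) locally nondominated if $(F(x)-\overline y)\cap(-K(x))\subset\{0\}$ for all $x$ near $\overline x$;*

*(ii) locally robust efficient if $(F(x)-\overline y)\cap(-K(z))\subset\{0\}$ for all $x,z$ near $\overline x$;*

*(iii) sharp if there is $\alpha>0$ such that $d(y-\overline y,-K(x))\ge\alpha\|x-\overline x\|$ for all $x$ near $\overline x$ and $y\in F(x)$.*

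Item (iii) is the case $\psi(t)=t$, $W=\{\overline x\}$ of [7, Definition 2.1].

The sum $F+K$ is *open* at $(\overline x,\overline y)$ if $(F+K)(U)$ is a neighborhood of $\overline y$ for every neighborhood $U$ of $\overline x$. It is *weakly open* if this holds for $F(U)+K(U)$. It is *open at a linear rate* if there is $M>0$ such that $v\in(F+K)(D(\overline x,M\|v-\overline y\|))$ for all $v$ near $\overline y$.

**Definition 2.3** *An admissible pair is stationary at $(\overline x,\overline y)$ if, for every $\varepsilon>0$, there exist*
$$(x_1,y_1)\in\operatorname{Gr}F\cap B((\overline x,\overline y),\varepsilon),\qquad (x_2,y_2)\in\operatorname{Gr}K\cap B((\overline x,0),\varepsilon),$$
*functionals $y^*\in S_{Y^*}$ and $y_1^*,y_2^*\in B(y^*,\varepsilon)$, and*
$$x_1^*\in\widehat D^*F(x_1,y_1)(y_1^*),\qquad x_2^*\in\widehat D^*K(x_2,y_2)(y_2^*)\tag{2.1}$$
*such that $\|x_1^*+x_2^*\|<\varepsilon$. Otherwise the pair is regular.*

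These notions do not change under equivalent renormings. A *regularity constant* is a number $c\in(0,1)$ such that no system as above exists for $\varepsilon=c$, and such that the two graphs have closed intersections with the corresponding closed balls of radius $c$. For a regular pair, every small $c>0$ is such a constant.

**Remark 2.4** Regularity is equivalent to hypothesis (ii) of [7, Theorem 5.2], whose inequality is $c\|y_1^*+y_2^*\|\le\|x_1^*+x_2^*\|$. Indeed, both conditions persist when $c$ decreases, and $1\le\|y_1^*+y_2^*\|\le3$ for $c\le1/2$. Thus [7, Theorem 5.2] shows that regular pairs have weakly open sums. Likewise, [7, Theorem 5.5] says that local robust efficiency implies stationarity when there is a common direction.

**Remark 2.5** Alliedness means that, along sequences satisfying (2.1) whose base points tend to $(\overline x,\overline y)$ and $(\overline x,0)$, the convergences $y_1^*\to0$, $y_2^*\to0$ and $x_1^*+x_2^*\to0$ force $x_1^*\to0$. Under this assumption, [7, Theorem 4.1] gives the following at a sharp point. For every $x^*$ in a ball centered at $0$ and every $\varepsilon>0$, there are base points and a multiplier $y^*$ such that
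$$x^*\in\widehat D^*F(x_1,y_1)(y^*+\varepsilon B_{Y^*})+\widehat D^*K(x_2,y_2)(y^*+\varepsilon B_{Y^*})+\varepsilon B_{X^*}.\tag{2.2}$$
If the objective is a continuous function and the cones contain a fixed solid cone, [7, Theorem 4.9] gives (2.2) with a normalized multiplier.

## 3 Tools of variational analysis and metric geometry

We use Ekeland's principle in the following form. If $\varphi\ge0$ is lower semicontinuous on a complete metric space, $z_0$ is a point and $b>0$, then there is $z$ with $b\,d(z,z_0)\le\varphi(z_0)$ which minimizes $\varphi+b\,d(\cdot,z)$. We also need a case of the fuzzy sum rule [10, Theorem 2.33].

**Lemma 3.1** *Let $Z$ be an Asplund space, let $\Omega\subset Z$ be closed around $z\in\Omega$, and let $z$ be a local minimizer on $\Omega$ of a continuous convex function $g$. For every $\gamma>0$ there are $z_1\in\Omega\cap B(z,\gamma)$ and $z_2\in B(z,\gamma)$ such that $0\in\widehat N(\Omega,z_1)+\partial g(z_2)+\gamma B_{Z^*}$.*

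Testing a normal to $\operatorname{Gr}K$ on the set $\{x\}\times K(x)$ gives (compare [5, Lemma 4.9])
$$\widehat D^*K(x,y)(y^*)\ne\emptyset\ \Longrightarrow\ y^*\in K(x)^*\ \text{ and }\ \langle y^*,y\rangle=0.\tag{3.1}$$

A *real tree* is a metric space $(T,\rho)$ in which any two points $a,b$ are joined by a unique arc $[a,b]$, this arc being isometric to an interval. We use three standard facts. The completion of a real tree is a real tree. Spheres in a real tree are ultrametric. The point $\Gamma(a,b,r)$ of $[a,b]$ at distance $\min\{r,\rho(a,b)\}$ from $a$ depends continuously on $(a,b,r)\in T\times T\times\mathbb R_+$.

The idea of mapping a tree onto a normed space with a linear covering rate comes from Johnson, Lindenstrauss, Preiss and Schechtman [9]. An approximate version is enough here. Fix an integer $N\ge2$.

**Lemma 3.2** *There exist a complete separable real tree $T$, a point $o\in T$ and a $1$-Lipschitz map $q=(w,t):T\to\mathbb R^N\times\mathbb R$, with $q(o)=0$, having the following property. For all $a\in T$, $u\in\mathbb R^{N+1}$ and $\varepsilon>0$, some $b\in T$ satisfies*
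$$\rho(a,b)<|u|+\varepsilon,\qquad |q(b)-q(a)-u|<\varepsilon.$$

**Proof.** Start with $T_0=\{o\}$. Given $T_k$, choose a countable dense subset of it. At each point of this subset, and for each $u\in\mathbb Q^{N+1}\setminus\{0\}$, attach a segment of length $|u|$ along which $q$ is affine with increment $u$. This defines $T_{k+1}$. Let $T$ be the completion of $\bigcup_kT_k$, and extend $q$ by continuity. The attachment points are dense in $T$, which gives the property. $\square$

From now on $T$, $o$ and $q$ are these objects. Although $q$ can be moved in every direction, the tree is one dimensional, and this has the following consequence.

**Lemma 3.3** *Let $G\subset T$ be open, and let $p:G\to\mathbb R^N$ and $\eta:G\to(0,\infty)$ be continuous. There is a continuous $h:G\to\mathbb R^N$ such that $|h|\le2\eta$ and $|p-h|\ge\eta$.*

**Proof.** Replacing $p$ by $p/\eta$, we may assume that $\eta=1$. Spheres in $T$ are ultrametric, so $G$ has small inductive dimension at most one. By the coincidence theorem and Dowker's theorem [6, Chapter 7], every open cover of $G$ has a locally finite open refinement in which each point belongs to at most two sets.

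Take such a cover $(G_i)$ with $\operatorname{diam}p(G_i)\le1/2$. It is countable, because $G$ is separable. Since $N\ge2$, we can choose pairwise linearly independent nonzero vectors $c_i$ with $d(c_i,p(G_i))<1/2$. If $(\lambda_i)$ is a subordinate partition of unity, then $\widetilde p:=\sum_i\lambda_ic_i$ has no zero, and $|p-\widetilde p|\le1$. The map $h:=p-\max\{1,|\widetilde p|^{-1}\}\widetilde p$ has both properties. $\square$

The next lemma uses the familiar method of embedding a metric space by bump functions at all scales.

**Lemma 3.4** *There is an $8$-Lipschitz map $\iota:T\to\ell_1$, with $\iota(o)=0$, which as a map into $c_0$ is a homeomorphism onto a closed set.*

**Proof.** For $z\in T$, put $r_z(a):=\rho(z,a)$ if $z\in[o,a]$, and $r_z(a):=0$ otherwise. This function is $1$-Lipschitz. For $j\ge1$, let $V_j$ be the set of points $z$ such that $2^j\rho(o,z)$ is an integer and $r_z\not\equiv0$. Distinct points at the same distance from $o$ give disjoint open sets $\{r_z>0\}$, so $V_j$ is countable. Define
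$$\phi_{j,z}:=\max\{0,\min\{r_z,\,4\cdot2^{-j}-r_z\}\},\qquad \iota:=(2^{-j}\phi_{j,z})_{j\ge1,\ z\in V_j}.$$
For each $j$, at most four of the functions $\phi_{j,z}$ are nonzero at a given point. Hence $\iota$ is $8$-Lipschitz into $\ell_1$.

Suppose that $\rho(a,b)\ge8\cdot2^{-j}$. We may assume that $\rho(o,a)\ge4\cdot2^{-j}$. Choose $z\in V_j\cap[o,a]$ with $2^{-j}\le\rho(z,a)<2\cdot2^{-j}$. Then $\phi_{j,z}(a)\ge2^{-j}$ and $\phi_{j,z}(b)=0$, so $\|\iota(a)-\iota(b)\|_\infty\ge4^{-j}$. Thus $\iota^{-1}$ exists and is uniformly continuous for the norm of $c_0$. Since $T$ is complete, $\iota(T)$ is closed. $\square$

## 4 Openness without alliedness

We write $\overline p:=(\overline x,\overline y)$. In finite dimensions, the usual decoupling argument (see, e.g., [1]) suffices.

**Proposition 4.1** *If $X$ and $Y$ are finite dimensional and $(F,K)$ is regular at $\overline p$, then $F+K$ is open at a linear rate at $\overline p$.*

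**Proof.** Let $c$ be a regularity constant and let $\delta:=\|v-\overline y\|<c^2/4$. For $n\ge1$, minimize
$$\|y_1+y_2-v\|+n\|x_1-x_2\|+\frac c4\big(\|(x_1,y_1)-\overline p\|+\|(x_2,y_2)-(\overline x,0)\|\big)$$
over the compact set $[\operatorname{Gr}F\cap D(\overline p,c)]\times[\operatorname{Gr}K\cap D((\overline x,0),c)]$. The minimum is at most $\delta$. At a minimizer, the last bracket is therefore at most $4\delta/c<c$, and $\|x_1-x_2\|\le\delta/n$.

Suppose that $y_1+y_2\ne v$. Near the minimizer, the subgradients of the sum of the first two terms have the form $(a^*,y^*,-a^*,y^*)$ with $\|y^*\|=1$. Lemma 3.1 then gives a system as in Definition 2.3 with $\varepsilon=c$, which is impossible. So $y_1+y_2=v$. A cluster point of the minimizers, as $n\to\infty$, shows that $v\in(F+K)(D(\overline x,4\delta/c))$. $\square$

When $X$ is infinite dimensional, the cluster point is no longer available. We use regularity only to move inside $\operatorname{Gr}F$, as follows.

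**Lemma 4.2** *Let $Y$ be finite dimensional and let $(F,K)$ be regular at $\overline p$ with constant $c$. Put $\Lambda:=2/c$ and*
$$\Xi:=\operatorname{cl}\bigcup_{u\in B(\overline x,c)}K(u)^*.$$
*Let $Q$ be a closed convex cone with $Q^*\subset\Xi$. If $p=(x,y)\in\operatorname{Gr}F\cap B(\overline p,c/2)$ and $z\in Y$ satisfies $\Lambda\|z\|<c/2$, then there is $p'=(x',y')\in\operatorname{Gr}F$ such that*
$$y-y'\in z+Q,\qquad\|p'-p\|\le\Lambda\|z\|.$$

**Proof.** Since the values of $K$ are cones, $\operatorname{Gr}K$ is relatively closed in $B(\overline x,c)\times Y$. Let $u\in B(\overline x,c)$ and $\xi\in K(u)^*$. If $u_n\to u$ and $k_n\in K(u_n)\cap S_Y$, then all cluster points of $(k_n)$ lie in $K(u)$, so $\liminf\langle\xi,k_n\rangle\ge0$. It follows that $0\in\widehat D^*K(u,0)(\xi)$. By regularity,
$$\|x^*\|\ge c\quad\text{if}\quad x^*\in\widehat D^*F(p_1)(y_1^*),\ \ \|p_1-\overline p\|<c,\ \ d(y_1^*,\Xi\cap S_{Y^*})<c.\tag{4.1}$$

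Apply Ekeland's principle on $\operatorname{Gr}F\cap D(\overline p,c)$ to $g(x',y'):=d(y-y'-z,Q)$, starting from $p$, with $b=c/2$. As $g(p)\le\|z\|$, we obtain $p'$ with $\|p'-p\|\le\Lambda\|z\|$ which minimizes $g+\frac c2\|\cdot-p'\|$ locally on $\operatorname{Gr}F$. If $g(p')>0$, the subgradients of $g$ near $p'$ have the form $(0,\xi)$ with $\xi\in Q^*\cap S_{Y^*}$. Lemma 3.1 then contradicts (4.1). Hence $g(p')=0$. $\square$

The next theorem is the main positive result. No lower semicontinuity of $K$ is assumed.

**Theorem 4.3** *Suppose that $\dim Y=3$, that $(F,K)$ is regular at $\overline p$, and that $K$ has a common direction. Then $F+K$ is open at a linear rate at $\overline p$.*

**Proof.** Some linear functional is positive on $K(\overline x)\setminus\{0\}$. Using it as the last coordinate, we identify $Y$ with the Euclidean space $\mathbb R^2\times\mathbb R$ so that the common direction is $e=(0,1)$. By closedness of the graph and compactness of $S_Y$, there are $R>0$ and a regularity constant $c$ such that
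$$e\in K(x)\subset L:=\{t(w,1)\mid t\ge0,\ |w|\le R\}\qquad\text{for } x\in U:=B(\overline x,c).$$
For $\theta\in\mathbb R^2$, put
$$\sigma_x(\theta):=\max\{\langle\theta,w\rangle\mid(w,1)\in K(x)\},\qquad\mu(\theta):=\inf_{x\in U}\sigma_x(\theta).$$
The function $x\mapsto\sigma_x(\theta)$ is upper semicontinuous on $U$. The function $\mu$ is Lipschitz and positively homogeneous, and $\mu\ge0$ because $e\in K(x)$. Since $K(x)^*=\{(-\theta,r)\mid r\ge\sigma_x(\theta)\}$, we have, in the notation of Lemma 4.2,
$$(-\theta,r)\in\Xi\qquad\text{whenever } r\ge\mu(\theta).\tag{4.2}$$

Let $M:=1+2\Lambda+2(1+2\Lambda)\exp(2\Lambda R)$. Take $v$ with $0<\delta:=\|v-\overline y\|<c/(2M)$. For $p=(x,y)$, let $t(p)$ be the last coordinate of $v-y$. Consider the closed set
$$Z:=\{p\in\operatorname{Gr}F\cap D(\overline p,M\delta)\mid t(p)\ge\delta\},$$
and write $v-y=t(p)(w(p),1)$ for $p\in Z$. Lemma 4.2, applied at $\overline p$ with $Q=L$ and $z=\overline y-v+\delta e$, gives $p_0=(x_0,y_0)\in Z$ with $v-y_0\in\delta e+L$ and
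$$\|p_0-\overline p\|\le2\Lambda\delta,\qquad t(p_0)\le(1+2\Lambda)\delta,\qquad|w(p_0)|\le R.\tag{4.3}$$

It suffices to find $(x,y)\in Z$ with $v-y\in K(x)$. Suppose that there is none. For $p=(x,y)\in Z$, consider the following subsets of the unit circle:
$$A(p):=\{\theta\mid\langle\theta,w(p)\rangle>\sigma_x(\theta)\}\ \subset\ G(p):=\{\theta\mid\langle\theta,w(p)\rangle>\mu(\theta)\}.$$
The set $A(p)$ is nonempty by separation, and it is connected because $\sigma_x$ is sublinear. The set $G(p)$ is open, and it lies in an open half circle because $\mu\ge0$. Let $I(p)$ be the component of $G(p)$ which contains $A(p)$. It is an open arc of length at most $\pi$. Define
$$V(p):=\sup_{\theta\in I(p)}\langle\theta,w(p)\rangle\in(0,|w(p)|\,],\qquad\Pi(p):=t(p)\exp(2\Lambda V(p)).$$

Let $J\subset I(p)$ be a compact arc containing a point $\theta_0\in A(p)$. For $p'\in Z$ near $p$, we have $J\subset G(p')$ by continuity and $\theta_0\in A(p')$ by upper semicontinuity. Therefore
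$$J\subset I(p')\qquad\text{for all }p'\in Z\text{ near }p.\tag{4.4}$$
Hence $V$ and $\Pi$ are lower semicontinuous on $Z$. Ekeland's principle gives $p\in Z$ with $\|p-p_0\|\le2\Pi(p_0)$ and
$$\Pi(p')\ge\Pi(p)-\tfrac12\|p'-p\|\qquad\text{for all }p'\in Z.\tag{4.5}$$
By (4.3), $\|p-\overline p\|<M\delta$.

Write $t,w,V$ for the values at this point $p=(x,y)$. The set $\Theta:=\mathbb R_+\operatorname{cl}I(p)$ is a closed convex cone. The projection of $w$ onto $\Theta$ is $V\widehat\theta$ for some unit vector $\widehat\theta$, and so
$$0\le\mu(\theta)\le\langle\theta,w\rangle\le V\langle\theta,\widehat\theta\rangle\qquad\text{for }\theta\in\Theta.\tag{4.6}$$
Let $Q$ be the closed convex cone whose dual is
$$Q^*=\{(-\theta,r)\mid\theta\in\Theta,\ r\ge\langle\theta,w\rangle\}.$$
By (4.2) and (4.6), $Q^*\subset\Xi$. For small $\varepsilon>0$, Lemma 4.2 gives $p'=(x',y')\in\operatorname{Gr}F$ with
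$$\|p'-p\|\le\Lambda\varepsilon,\qquad(v-y')-(v-y)\in(-\varepsilon\widehat\theta,0)+Q.$$
Testing this inclusion with $(0,1)\in Q^*$ gives $t':=t(p')\ge t$. So $p'\in Z$ for small $\varepsilon$. Testing it with $(-\theta,\langle\theta,w\rangle)$ and using (4.6) gives
$$\langle\theta,w(p')\rangle\le\langle\theta,w\rangle-\frac{\varepsilon}{t'}\langle\theta,\widehat\theta\rangle\le\Big(1-\frac{\varepsilon}{t'V}\Big)\langle\theta,w\rangle\qquad\text{for }\theta\in\Theta.\tag{4.7}$$

The two endpoints of $I(p)$ are outside $G(p)$, and by (4.7) they are also outside $G(p')$. By (4.4), the arcs $I(p')$ and $I(p)$ meet when $\varepsilon$ is small. It follows that $I(p')\subset I(p)$. Now (4.7) gives $V(p')\le V-\varepsilon/t'$. Since $t'\le t+\Lambda\varepsilon$ and $\Pi(p)\ge t$, we obtain
$$\Pi(p')\le\Pi(p)\Big(1+\frac{\Lambda\varepsilon}t\Big)\exp\Big(-\frac{2\Lambda\varepsilon}{t+\Lambda\varepsilon}\Big)\le\Pi(p)-\Lambda\varepsilon+o(\varepsilon).$$
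This contradicts (4.5). $\square$

**Corollary 4.4** *If $\dim Y\le2$ and $(F,K)$ is regular at $\overline p$, then $F+K$ is open at a linear rate at $\overline p$.*

**Proof.** Put $k:=3-\dim Y$, $\widetilde F(x):=F(x)\times\mathbb R^k$ and $\widetilde K(x):=K(x)\times\mathbb R^k_+$. This pair is admissible at $(\overline x,(\overline y,0))$ and has a common direction. In any system from Definition 2.3 for this pair, the $\mathbb R^k$-component of $y_1^*$ vanishes. So the $Y^*$-component of $y^*$ is within $\varepsilon$ of $S_{Y^*}$, and dropping the $\mathbb R^k$-components gives a system for $(F,K)$ with $2\varepsilon$ in place of $\varepsilon$. The new pair is therefore regular. Apply Theorem 4.3 to $(\widetilde F+\widetilde K)(x)=(F+K)(x)\times\mathbb R^k$. $\square$

## 5 Counterexamples and the exact thresholds

We first transfer the tree to $X$. The aim is to realize every move in the tree by a displacement on which a prescribed normal to a level set of the ordering map is almost nonpositive.

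**Proposition 5.1** *Let $X$ be infinite dimensional, let $E$ be a Euclidean space, and let $H:T\to E$ be continuous. There exist a closed set $\Omega\subset X$ containing $0$, a continuous map $\Phi:\Omega\to T$ with $\Phi(0)=o$, a continuous extension $\widehat H:X\to E$ of $H\circ\Phi$, a functional $x_0^*\in X^*$ and a constant $C>0$ with the following property.*

*Let $x_1\in\Omega$, $x_2\in X$ and $x_2^*\in\widehat N(\widehat H^{-1}(\widehat H(x_2)),x_2)$. Let $r,\varepsilon>0$, and let $b\in T$ satisfy $\rho(\Phi(x_1),b)\le r$. Then there is $z\in X$ such that*
$$x_1+z\in\Omega,\quad\Phi(x_1+z)=b,\quad\|z\|\le Cr,\quad\langle x_2^*,z\rangle\le\varepsilon,\quad\langle x_0^*,z\rangle\ge r.\tag{5.1}$$
*If $X$ is not reflexive, one can take $\Omega=X$.*

**Proof.** *The reflexive case.* A normalized basic sequence in $X$ is weakly null. Extend its coefficient functionals to $X$ with the same norms, pass to a subsequence along which they converge weakly, and subtract the limit. We obtain a biorthogonal system $(e_k,e_k^*)_{k\ge-1}$ with $\|e_k\|=1$, in which both sequences are weakly null. Put $s:=e_{-1}^*$ and $x_0^*:=e_0^*$.

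Split the positive integers into infinite sets $\{k(n,i)\mid i\ge1\}$, for $n\ge0$. Define uniformly bounded operators $J_n:\ell_1\to X$ and $P_n:X\to c_0$ by
$$J_n\alpha:=\sum_i\alpha_ie_{k(n,i)},\qquad P_nx:=(\langle e^*_{k(n,i)},x\rangle)_i.$$
Then $P_nJ_n\alpha=\alpha$, and $P_nJ_m=0$ for $m\ne n$. As $n\to\infty$, we have $P_nx\to0$ in norm and $J_n\alpha\to0$ weakly. Define $P_\nu$ for real $\nu\ge1$ by linear interpolation between consecutive integers, and put $P_\infty:=0$. The map
$$\Psi(x):=P_0x+P_{\nu(x)}x,\qquad\nu(x):=1+1/|s(x)|\in(1,\infty],$$
is continuous from $X$ to $c_0$.

Identify $E$ with the span of the first $\dim E$ unit vectors of $\ell_1\subset c_0$. Shift the map $\iota$ of Lemma 3.4 so that these coordinates vanish on $\iota(T)$. By Tietze's theorem, applied in the remaining coordinates, there is a continuous $H_1:c_0\to E$ such that $H_1\circ\iota=H$ and $H_1(\cdot+\alpha)=H_1(\cdot)+\alpha$ for $\alpha\in E$. Set
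$$\Omega:=\{x\mid s(x)=0,\ P_0x\in\iota(T)\},\qquad\Phi:=\iota^{-1}\circ P_0,\qquad\widehat H:=H_1\circ\Psi.$$

Let $x_2,x_2^*$ be as in the statement. The map $\widehat H$ is invariant along $e_0$, so $\langle x_2^*,e_0\rangle=0$. We claim that $x_2^*\circ A=0$ for an operator $A$ which is either $J_0$ or $J_0-J_n-J_{n+1}$ with $n\ge1$.

If $s(x_2)\ne0$, take the second form with $n=\lfloor\nu(x_2)\rfloor$. Then $\Psi(x_2+A\alpha)=\Psi(x_2)$ for all $\alpha\in\ell_1$, and the claim follows.

If $s(x_2)=0$, fix $\alpha\in\ell_1$ and put $x^n:=x_2+(J_0-J_n)\alpha+e_{-1}/(n-1)$ for $n\ge2$. Then $\nu(x^n)=n$ and $\Psi(x^n)=\Psi(x_2)+P_nx_2$. Hence $\alpha^n:=\widehat H(x_2)-\widehat H(x^n)\to0$. The points $x^n+J_n\alpha^n$ lie in the level set of $\widehat H$ through $x_2$. Their differences from $x_2$ converge weakly to $J_0\alpha$ and have norms at most $2\|\alpha\|_1+o(1)$. Thus $\langle x_2^*,J_0\alpha\rangle\le o(\|\alpha\|_1)$ as $\alpha\to0$, which means that $x_2^*\circ J_0=0$.

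In both cases, $z:=A(\iota(b)-\iota(\Phi(x_1)))+re_0$ satisfies (5.1) with $C=25$.

*The nonreflexive case.* By a theorem of James [8], there are bounded sequences $(u_n)_{n\ge0}$ in $X$ and $(u_k^*)_{k\ge0}$ in $X^*$ such that $\langle u_k^*,u_n\rangle$ equals $1$ for $k\le n$ and $0$ for $k>n$. The dual ball of an Asplund space is weak* sequentially compact. Passing to a subsequence and subtracting the limit, which vanishes on every $u_n$, we may assume that $u_k^*\to0$ weak*. Put
$$s:=u_0^*-u_1^*,\qquad M_n(x):=\sup_{k\ge n}\langle u_k^*,x\rangle,\qquad C:=1+\sup_n\|u_n\|.$$
The functions $M_n$ are Lipschitz and decrease pointwise to $0$.

Fix a dense sequence in $T$. Let $\gamma_n:\mathbb R\to T$ be a continuous $1/n$-periodic map which passes through its first $n$ terms. Define $\Phi_0\equiv o$ and
$$\Phi_n(x):=\Gamma\big(\Phi_{n-1}(x),\ \gamma_n(s(x)),\ M_n(x)-M_{n+1}(x)\big)\qquad(n\ge1).$$
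These maps are continuous and converge pointwise to a map $\Phi$ with $\rho(\Phi(x),\Phi_n(x))\le M_{n+1}(x)$. The oscillation of $\Phi$ at $x$ is thus at most $2M_{n+1}(x)$ for every $n$, so $\Phi$ is continuous. Also $\Phi(0)=o$.

We claim that, whenever $r>0$ and $\rho(\Phi(x),b)\le r$,
$$\text{there are points }x^n\text{ with }\ x^n-x-ru_n\to0\ \text{ and }\ \Phi(x^n)\to b.\tag{5.2}$$
Choose $\varepsilon_n\in[0,1/n]$ with $\gamma_n(s(x)+\varepsilon_n)\to b$, and put $x^n:=x+ru_n+\varepsilon_nu_0$. Then $s(x^n)=s(x)+\varepsilon_n$ and $M_{n+1}(x^n)=M_{n+1}(x)$. Moreover,
$$M_k(x^n)=\max\Big\{r+\max_{k\le i\le n}\langle u_i^*,x\rangle,\ M_{n+1}(x)\Big\}\qquad(1\le k\le n).$$
So $M_n(x^n)\to r$, while $M_k(x^n)\to r+M_k(x)$ for each fixed $k$. By induction, $\Phi_k(x^n)\to\Phi_k(x)$ for each fixed $k$. Furthermore,
$$\rho(\Phi_k(x^n),\Phi_{n-1}(x^n))\le M_{k+1}(x^n)-M_n(x^n)\to M_{k+1}(x).$$
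Letting $k\to\infty$, we get $\Phi_{n-1}(x^n)\to\Phi(x)$. Hence $\Phi_n(x^n)\to\Gamma(\Phi(x),b,r)=b$. Since $\rho(\Phi(x^n),\Phi_n(x^n))\le M_{n+1}(x)$, this proves (5.2).

By (5.2), a step of length at most $C\rho(\Phi(x),b)$ reduces the distance from $\Phi(x)$ to $b$ by at least one half. Iterating, we get $d(x,\Phi^{-1}(b))\le2C\rho(\Phi(x),b)$ for all $x$ and $b$. Therefore the points in (5.2) can be chosen with $\Phi(x^n)=b$.

Put $\Omega:=X$, $\widehat H:=H\circ\Phi$ and $x_0^*:=2u_1^*$. The exact form of (5.2), with $x=x_2$ and $b=\Phi(x_2)$, gives $r\limsup_n\langle x_2^*,u_n\rangle\le o(r)$ as $r\downarrow0$. So $\limsup_n\langle x_2^*,u_n\rangle\le0$. Now use the exact form with $x=x_1$ and the given $b$ and $r$. For large $n$, the vector $z:=x^n-x_1$ satisfies (5.1). $\square$

**Lemma 5.2** *In the setting of Proposition 5.1, let $g:\mathbb R^{N+1}\to Y$ be Lipschitz and directionally differentiable, and let $y_0\in Y$. Put $F:=f_\Omega$, where*
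$$f(x):=g(q(\Phi(x)))+\|x\|y_0.$$
*Suppose that $K(x)$ depends only on $\widehat H(x)$. Then (2.1) implies that, for all $\tau\ge0$ and $|u|\le1$,*
$$\tau-\langle y_1^*,g'(q(\Phi(x_1));u)\rangle\le C\big(\|x_1^*+x_2^*-\tau x_0^*\|+\|y_0\|\|y_1^*\|\big).$$

**Proof.** The set $\widehat H^{-1}(\widehat H(x_2))\times\{y_2\}$ lies in $\operatorname{Gr}K$, so Proposition 5.1 applies to $x_2^*$. Let $a:=\Phi(x_1)$ and $r\in(0,1)$. Lemma 3.2, with the vector $(r-r^2)u$ and $\varepsilon=r^2$, gives $b$ with $\rho(a,b)\le r$ and $|q(b)-q(a)-ru|\le2r^2$. Take $z$ as in (5.1), with $\varepsilon=r^2$.

Both $z$ and $f(x_1+z)-f(x_1)$ are $O(r)$. By the definition of the coderivative,
$$\langle x_1^*,z\rangle\le r\langle y_1^*,g'(q(a);u)\rangle+Cr\|y_0\|\|y_1^*\|+o(r).$$
On the other hand, (5.1) gives
$$-Cr\|x_1^*+x_2^*-\tau x_0^*\|\le\langle x_1^*,z\rangle+r^2-\tau r.$$
Combine the two inequalities, divide by $r$, and let $r\downarrow0$. $\square$

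The first example shows that weak openness cannot be improved to openness.

**Theorem 5.3** *Let $X$ be infinite dimensional and $3\le\dim Y<\infty$. There is a pair $(f_\Omega,K)$, admissible and regular at $(0,0)$, such that $(f_\Omega+K)(X)$ omits a dense subset of an open half-space whose boundary contains $0$. Here $f$ is continuous on the closed set $\Omega$, and $K(x)$ is a ray with a continuous generator. If $X$ is not reflexive, then $\Omega=X$.*

**Proof.** Write $Y=\mathbb R^N\times\mathbb R$ with $N\ge2$. Let $v_j=(w_j,t_j)$, $j\ge1$, be dense in $\mathbb R^N\times(0,\infty)$. Recall that $q=(w,t)$, and define on $T$ the continuous maps
$$p_j:=\frac{w_j+w}{t_j+|t|}.$$
Put $h_0:=0$. Applying Lemma 3.3 to $p_j-h_{j-1}$, we successively find continuous maps $h_j$ with $|h_j-h_{j-1}|\le2\cdot4^{-j}$ and $|h_j-p_j|\ge4^{-j}$. Their uniform limit $H$ satisfies $|H-h_j|\le\frac23 4^{-j}$. Hence $H(a)\ne p_j(a)$ for all $a\in T$ and all $j$.

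Apply Proposition 5.1 to $H$, and put
$$f:=-(w,|t|)\circ\Phi,\qquad K(x):=\mathbb R_+(\widehat H(x),1).$$
Both graphs are closed. If $v_j\in f(x)+K(x)$ for some $x\in\Omega$, then $H(\Phi(x))=p_j(\Phi(x))$, which is impossible.

Suppose that (2.1) holds, and write $y_1^*=(\xi,\lambda)$. Use Lemma 5.2 with $g(w,t)=-(w,|t|)$, $y_0=0$ and $\tau=0$. Taking first $u\in\mathbb R^N\times\{0\}$ and then $u=(0,\pm1)$, we get
$$\max\{|\xi|,\lambda\}\le C\|x_1^*+x_2^*\|.$$
If the pair were stationary, the multipliers $y^*$, $y_1^*$ and $y_2^*$ would therefore tend to $(0,-1)$ as $\varepsilon\to0$. But (3.1) gives $\langle y_2^*,(\widehat H(x_2),1)\rangle\ge0$, and $\widehat H(x_2)\to\widehat H(0)$. This is a contradiction, so the pair is regular. $\square$

With one more objective, the optimality conditions fail as well.

**Theorem 5.4** *Let $X$ be infinite dimensional and $4\le\dim Y<\infty$. There is a pair $(F,K)$, admissible at $(0,0)$, with $F=f_\Omega$ and $f$ continuous on the closed set $\Omega$, such that:*

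*(i) $\bigcap_{x\in X}K(x)$ has nonempty interior;*

*(ii) $(0,0)$ is nondominated and sharp;*

*(iii) there are $x_0^*\in X^*$ and $C'>0$ such that (2.1), at arbitrary base points, implies*
$$\tau+\|y_2^*\|\le C'\big(\|x_1^*+x_2^*-\tau x_0^*\|+\|y_1^*-y_2^*\|\big)\qquad\text{for all }\tau\ge0.\tag{5.3}$$

*In particular, the pair is not stationary at $(0,0)$. If $X$ is not reflexive, then $\Omega=X$.*

**Proof.** Write $Y=\mathbb R^{N+1}\times\mathbb R$ with $N\ge2$ and the Euclidean norm. Let
$$L:=\{k\in\mathbb R^{N+1}\mid|(k_1,\dots,k_N)|\le2k_{N+1}\},$$
and let $P_L$ be the metric projection onto $L$. Note that $|k|\le3k_{N+1}$ on $L$.

Lemma 3.3 gives a continuous map $h$ on $G:=\{a\in T\mid t(a)>0\}$ with $|h|\le2$ and $|w/t-h|\ge1$. Put $H:=t(h,1)$ on $G$ and $H:=0$ elsewhere. Then $H:T\to L$ is continuous. Apply Proposition 5.1 to it, and define
$$R(x):=\begin{cases}\mathbb R_+P_L\widehat H(x),&\text{if }P_L\widehat H(x)\ne0,\\ L,&\text{otherwise.}\end{cases}$$
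The map $R$ has closed graph, and its values are nonzero convex subcones of $L$. We have
$$|q(\Phi(x))-k|\ge k_{N+1}/4\qquad\text{for }x\in\Omega,\ k\in R(x).\tag{5.4}$$
To see this, evaluate $w,t,h$ at $\Phi(x)$. If $t\le0$, compare the last coordinates. If $t>0$, then $k=\lambda(h,1)$ with $\lambda\ge0$, and
$$\lambda\le t+|t-\lambda|\le|w-th|+|t-\lambda|\le|w-\lambda h|+3|t-\lambda|\le4|(w,t)-k|.$$

Put $\beta:=1/(26C)$ and
$$f(x):=(-q(\Phi(x)),\ \beta\|x\|),\qquad K(x):=\{(k+a,\ b-k_{N+1}/4)\mid k\in R(x),\ |a|\le b\}.$$
Each $K(x)$ is a convex cone containing the Lorentz cone $\{(a,b)\mid|a|\le b\}$, which gives (i). On the displayed element of $K(x)$, the functional $y\mapsto y_{N+1}+2y_{N+2}$ is at least $b+k_{N+1}/2$. This quantity bounds $|k|$, $|a|$ and $b$ up to a constant. Hence $K(x)$ is pointed and $\operatorname{Gr}K$ is closed.

For $x\in\Omega$ and $y=(k+a,b-k_{N+1}/4)\in K(x)$, inequality (5.4) gives
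$$\sqrt2\,\|f(x)+y\|\ge|q(\Phi(x))-k|-|a|+\beta\|x\|+b-k_{N+1}/4\ge\beta\|x\|.$$
Since $f(0)=0$, this proves (ii).

Suppose that (2.1) holds, and write $y_i^*=(\xi_i,\lambda_i)$. By (3.1), we have $\lambda_2\ge0$ and $\lambda_2k_{N+1}/4\le\langle\xi_2,k\rangle\le3|\xi_2|k_{N+1}$ for $k\in R(x_2)$. Thus $\|y_2^*\|\le13|\xi_2|$. Lemma 5.2, with $g(k)=(-k,0)$ and $y_0=(0,\beta)$, now gives
$$C\|x_1^*+x_2^*-\tau x_0^*\|\ge\tau+|\xi_1|-\frac{\|y_1^*\|}{26}\ge\tau+\frac{\|y_2^*\|}{26}-2\|y_1^*-y_2^*\|.$$
This proves (5.3). The case $\tau=0$ excludes stationarity. $\square$

**Corollary 5.5** *Let $4\le\dim Y<\infty$. Without alliedness, [7, Theorem 4.1] fails on every infinite dimensional Asplund space $X$, and [7, Theorem 4.9] fails on every nonreflexive one. This remains so if the ball of functionals in their conclusions is replaced by any smaller ball of positive radius centered at $0$.*

**Proof.** The pair in Theorem 5.4 satisfies all the other hypotheses, with $\psi(t)=t$ and $W=\{0\}$. If (2.2) holds for $x^*=\tau x_0^*$, then (5.3) gives $\tau\le3C'\varepsilon$. So for each $\tau>0$ the inclusion fails when $\varepsilon$ is small, whatever the base points and the multiplier. $\square$

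**Remark 5.6** If sharpness and solidity are not required, the failure of stationarity also occurs for cones with continuous generators. On $G$, take $H$ from Lemma 3.3 with $p=w/t$ and $\eta=t$. It extends continuously by $0$ to $T$. Put
$$f:=(-q\circ\Phi,0),\qquad K(x):=\mathbb R_+(\widehat H(x),1,-1)+\mathbb R_+(0,0,1).$$
The vector $(0,0,1)$ is a common direction. The point $(0,0)$ is nondominated for $f_\Omega$, because $H\ne w/t$ on $G$. If the pair were stationary, Lemma 5.2 would force every cluster point of the multipliers to be $(0,0,\pm1)$. Both signs are excluded by (3.1).

It remains to treat infinite dimensional image spaces.

**Proposition 5.7** *If $\dim Y=\infty$, then for every $X\ne\{0\}$ there is a pair, admissible and regular at $(0,0)$ and with a common direction, such that $(0,0)$ is nondominated and $F+K$ is not open at $(0,0)$.*

**Proof.** Write $Y=Z\times\mathbb R$. Take a separable infinite dimensional closed subspace $Z_0$ of $Z$. Since $Y$ is Asplund, $Z_0^*$ contains a dense sequence $(z_k^*)$. Choose unit vectors $z_n\in Z_n:=\bigcap_{k\le n}\ker z_k^*$, and join $z_n$ to $z_{n+1}$ within the unit sphere of $Z_n$. This gives a continuous path $\gamma:(0,\infty)\to S_Z$ with $\gamma(s)\to0$ weakly as $s\downarrow0$.

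Let $F(0):=Z\times\mathbb R_+$ and $F(x):=\emptyset$ for $x\ne0$. Let $K(0):=\{(z,r)\mid\|z\|\le2r\}$, and for $x\ne0$ let
$$K(x):=\{(a+\lambda\gamma(\|x\|),\ b-\lambda/4)\mid\|a\|\le b,\ \lambda\ge0\}.$$
If $(z,r)$ has such a representation, then $\lambda\le\|z\|+r+\lambda/4$, that is,
$$\lambda\le\tfrac43(\|z\|+r).\tag{5.5}$$
So $0$ has only the trivial representation, and $K(x)$ is pointed. Inequality (5.5) also shows that the graph of $K$ is closed over $X\setminus\{0\}$.

Let $0\ne x_n\to0$ and $K(x_n)\ni(z_n,r_n)\to(z,r)$. The corresponding vectors $a_n$ converge weakly to $z$. By (5.5), $\|z\|\le r+(\|z\|+r)/3$, so $(z,r)\in K(0)$. Thus the pair is admissible, and $(0,1)$ is a common direction. Clearly $(0,0)$ is nondominated and $(F+K)(X)=Z\times\mathbb R_+$.

Suppose that (2.1) holds, with $y_2^*=(z^*,\mu)$. We claim that $0\le\mu\le4\|z^*\|$. The first inequality follows from (3.1). If $x_2\ne0$, so does the second. If $x_2=0$ and $y_2\ne0$, the second follows from $\langle y_2^*,y_2\rangle=0$. If $(x_2,y_2)=(0,0)$, test the normal on the points $(x,\lambda(\gamma(\|x\|),-1/4))$ with $\|x\|=\lambda^2$, and let $\lambda\downarrow0$.

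The $Z^*$-component of $y_1^*$ is zero. Hence $\|y_2^*\|$ is at most a fixed multiple of $\|y_1^*-y_2^*\|$, and the pair is regular. $\square$

We can now state the two classifications.

**Theorem 5.8** *For nonzero Asplund spaces $X$ and $Y$, the following are equivalent:*

*(i) for every admissible pair which is regular at $(\overline x,\overline y)$, the sum $F+K$ is open at $(\overline x,\overline y)$;*

*(ii) the same holds with openness at a linear rate;*

*(iii) $\dim Y\le2$, or both $X$ and $Y$ are finite dimensional.*

**Proof.** Proposition 4.1 and Corollary 4.4 show that (iii) implies (ii), and (ii) implies (i). If (iii) fails, Theorem 5.3 or Proposition 5.7 contradicts (i). $\square$

**Theorem 5.9** *For nonzero Asplund spaces $X$ and $Y$, the following are equivalent:*

*(i) every pair which is admissible at a local nondominated point $(\overline x,\overline y)$ and has a common direction is stationary at $(\overline x,\overline y)$;*

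*(ii) for every admissible pair with a common direction which is regular at $(\overline x,\overline y)$, the sum $F+K$ is open at a linear rate at $(\overline x,\overline y)$;*

*(iii) $\dim Y\le3$, or both $X$ and $Y$ are finite dimensional.*

**Proof.** By Proposition 4.1, Theorem 4.3 and Corollary 4.4, (iii) implies (ii).

To pass from (ii) to (i), we use the incompatibility argument of [5]. Let the pair be regular, with common direction $e$. For small $\tau>0$, we have $\overline y-\tau e=y+k$ with $y\in F(x)$, $k\in K(x)$ and $\|x-\overline x\|=O(\tau)$. Then $\overline y-y=k+\tau e$ belongs to $K(x)$, and it is nonzero because $K(x)$ is pointed. So $(\overline x,\overline y)$ is not locally nondominated.

If (iii) fails, Theorem 5.4 or Proposition 5.7 contradicts (i). $\square$

## 6 Final comments

Theorems 5.8 and 5.9 show that, in the generality of [7], weak openness and robustness are needed for Theorems 5.2 and 5.5 of that paper to hold. The two thresholds have a geometric explanation. With three objectives and a common direction, the relevant separating directions form an arc, and controlling its two endpoints keeps it from growing. With three objectives and no common direction, a ray has two degrees of freedom, so it can avoid the values of an objective that factors through a tree. A fourth objective makes room for a common direction as well.

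Our results have three limitations. For reflexive $X$, the objectives in Theorems 5.3 and 5.4 are defined only on a closed subset of $X$. Corollary 5.5 shows that the sharp conditions need a qualification when there are four objectives, but we do not determine the least such number for the full inclusion (2.2). Finally, all our statements concern Fréchet coderivatives with errors measured in norm. Estimate (5.3) need not pass to weak* limits, and we make no claim about the conditions stated with Mordukhovich coderivatives.
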